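# THE LEAST COST OF AN ANALYTIC EXACT PENALTY FOR EIGENSPACE COMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace-penalty minimization finds a $k$-dimensional eigenspace of a symmetric $n\times n$ matrix $A$ by adding a quadratic penalty to $\frac12\operatorname{tr}(X^TAX)$, where $X$ is $n\times k$. We determine how much cheaper the gradient of another penalty can be. The class considered contains every real analytic penalty, independent of $A$, that recovers the eigenspace on some open set of symmetric matrices. No invariance or convexity is assumed, and auxiliary variables are allowed. For $n\ge16k$, the gradient needs as many nonlinear operations as a $k\times n$ by $n\times k$ matrix product, up to an absolute constant. If $p$ processors, each holding at least $k$ rows of $X$, exchange smooth real messages along a tree, the least traffic per penalty gradient is exactly $(p-2)k(k+1)+2k$ words. This value is attained by a new split penalty, with which two processors send each other $k$ words instead of $k(k+1)/2$. For two processors, no auxiliary variables, tightly clustered wanted eigenvalues and a well-conditioned basis, we also show that $c$ words each way force a Hessian condition number of order at least $k^4/c^2$. This order is attained.

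**Key words.** eigenvalue computation, exact penalty, matrix multiplication, communication lower bounds

**AMS subject classification.** 15A18, 65F15, 68Q17, 90C30

## 1. Introduction.

When many eigenvectors of a sparse symmetric matrix $A\in\mathbb R^{n\times n}$ are wanted, dense operations on the block of iterates can cost more than the products with $A$. Wen, Yang, Liu and Zhang [17] removed most Rayleigh–Ritz steps from this computation by solving

$$\min_{X\in\mathbb R^{n\times k}}\ f_\mu(X):=\frac12\operatorname{tr}(X^TAX)+\frac\mu4\|X^TX-I\|_F^2. \tag{1.1}$$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $q_i$. Put $Q_j=[q_1,\dots,q_j]$ and $\Lambda_j=\operatorname{diag}(\lambda_1,\dots,\lambda_j)$. By [17, Theorem 2.1], for $\mu>\max(0,\lambda_k)$ the global minimizers of (1.1) are

$$X=Q_k(I-\Lambda_k/\mu)^{1/2}V^T,\qquad V\in\mathbb R^{k\times k}\text{ orthogonal}. \tag{1.2}$$

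Thus the penalty gives the exact eigenspace without enforcing $X^TX=I$.

What remains is the penalty gradient $\mu X(X^TX-I)$. Dense products dominate the timings in [17]. In a distributed implementation, which is proposed there as future work, this gradient also requires a global sum of $k(k+1)/2$ numbers. Since orthogonality is not needed at the solution, one may hope that a different penalty would do with less. It might use some of the inner products, a sketch of $X^TX$, or auxiliary variables. We therefore study all models

$$\min_{z=(X,y)}\ f_A(z):=\frac12\operatorname{tr}(X^TAX)+P(X,y), \tag{1.3}$$

where $P$ is real analytic and does not depend on $A$. We ask only that, for an open set of matrices $A$, some second-order stationary point spans the desired eigenspace.

Earlier work treats particular families of models. Gao, Li and Shen [12] replace $I$ in (1.1) by a diagonal matrix, so that the columns of a minimizer are eigenvectors. Chen et al. [9] analyze the landscapes of three related models, and Peng and Gao [15] optimize conditioning over reshaped constraints. The full Gram matrix appears in all of them.

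Known lower bounds, in turn, concern a prescribed output. Diagonalizing a dense symmetric matrix by congruence is as hard as matrix multiplication [8]; see also [10, Appendix A]. Communication bounds are available for classical matrix products and factorizations [3], for symmetric products such as $X^TX$ [2], and for principal component analysis of distributed data [6]. These bounds do not apply when the function $P$ is ours to choose. We know of no earlier cost bound that holds for all exact penalties.

Our main tool is a structure theorem: exactness forces the Gram map to appear in the second and third derivatives of $P$. It shows that, for $n\ge16k$, the number of nonlinear operations in the gradient of (1.1) is optimal up to a constant factor. The communication is not optimal. The free rotation $V$ in (1.2) can be spent to remove $k(k-1)$ words from each gradient, and on a tree of processors with at least $k$ rows each, no exact penalty saves more. Finally, we quantify the loss of conditioning that accompanies this saving for two processors.

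Section 2 contains the structure theorem, and Section 3 constructs the split penalty. The three cost bounds are stated in Section 4, and their scope is discussed in Section 5. Proofs are collected in Appendix A.

## 2. Exact Penalties: Model Analysis.

### 2.1. Solutions and Branches.

Throughout, $2\le k<n$ and $s=k(k+1)/2$. We write $\mathbb S^j$ for the symmetric matrices of order $j$, and use the Frobenius inner product and norm. A *penalty* is a real analytic function $P$ on an open subset of $\mathbb R^{n\times k}\times\mathbb R^m$, where $m\ge0$ is arbitrary.

**DEFINITION 2.1.** *Let $\lambda_k<\lambda_{k+1}$. A point $z=(X,y)$ is a **solution** for $A$ if $\nabla f_A(z)=0$, $\nabla^2f_A(z)\succeq0$, and the columns of $X$ form a basis of $\operatorname{range}(Q_k)$. The penalty is **exact** if every $A$ in some nonempty open subset of $\mathbb S^n$ has a solution.*

This is weaker than the equivalence in [17]. A solution need not be a global minimizer, other minimizers may be wrong, and the open set may be arbitrarily small.

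At a solution,

$$AX=XM,\qquad M:=(X^TX)^{-1}X^TAX. \tag{2.1}$$

A *branch* is an analytic choice of solutions $A\mapsto z(A)$ on a nonempty open set of matrices with simple eigenvalues. A solution $z(A)$ on a branch is *regular* if the derivative of $A\mapsto M(A)$ has constant rank near $A$ and all $k\times k$ submatrices of $X(A)$ are nonsingular.

**LEMMA 2.2.** *Every exact penalty has a branch. On every branch, $z(A)$ is regular for all $A$ in an open dense subset of the domain.*

### 2.2. Derivatives Forced by Exactness.

Fix a solution $z$ on a branch, and write directions as $\zeta=(U,\eta)$. With $M$ frozen at its value (2.1), define

$$\widetilde P(X,y)=P(X,y)+\tfrac12\operatorname{tr}(XMX^T),\qquad H=\nabla^2\widetilde P(z). \tag{2.2}$$

**THEOREM 2.3.** *Let $z=(X,y)$ be a solution on a branch.*

*(i) We have $X=Q_k\Gamma^{1/2}V^T$ and $M=V\Lambda_kV^T$, where $V$ is orthogonal and $\Gamma=\operatorname{diag}(g_1,\dots,g_k)\succ0$. Locally on the branch, $\Gamma$ is an analytic function of $\lambda_1,\dots,\lambda_k$ alone.*

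*(ii) $H$ is positive semidefinite, and $H(U,\eta)=0$ implies $X^TU+U^TX=0$.*

*(iii) If $z$ is regular, there are a subspace $\mathcal T\subset\mathbb R^{n\times k}$ of codimension $k^2$, a linear map $U\mapsto\widehat U=(U,\eta(U))$ from $\mathcal T$ into $\ker H$, and a linear map $S\mapsto\zeta_S$ such that*

$$D^3P(z)[\widehat U,\widehat U,\zeta_S]=\langle S,U^TU\rangle\qquad(U\in\mathcal T,\ S\in\mathbb S^k). \tag{2.3}$$

Lemma 2.2 and Theorem 2.3 are proved in Appendices A.1 and A.2. By part (i), the form (1.2) is not special to the quadratic penalty. Along a branch, a penalty can choose only the singular values of $X$ and the rotation $V$. The next section exploits the second choice.

## 3. A Split Penalty.

Divide the rows of $X$ into blocks $X_1,X_2$ with $n_1,n_2\ge k$ rows. Let $G_a=X_a^TX_a$ and $J=\operatorname{diag}(I_{n_1},-I_{n_2})$, so that $X^TJX=G_1-G_2$. For $1\le b\le k$, let $\operatorname{off}_b$ keep the entries $(i,j)$ of a matrix with $|i-j|\ge b$, and let $\operatorname{band}_b$ keep the others. For $\mu>0$ define

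$$P_b(X)=\frac\mu4\|X^TX-I\|^2+\frac\mu4\|\operatorname{off}_b(X^TJX)\|^2. \tag{3.1}$$

Outside the band, the second term cancels the coupling between $G_1$ and $G_2$ in the first. Indeed, the parallelogram law gives

$$P_b(X)=\frac\mu4\|\operatorname{band}_b(G_1+G_2)-I\|^2+\frac\mu2\|\operatorname{off}_b(G_1)\|^2+\frac\mu2\|\operatorname{off}_b(G_2)\|^2,$$

and hence

$$\nabla_{X_a}P_b=\mu X_a\big[\operatorname{band}_b(G_1+G_2)-I+2\operatorname{off}_b(G_a)\big]. \tag{3.2}$$

Each block needs at most $bk$ numbers from the other. For $b=1$ it needs only the $k$ squared column norms.

**THEOREM 3.1.** *Fix $\mu>0$ and take $P=P_b$ in (1.3).*

*(i) For every $A$ with $\lambda_k<\mu$, the global minimizers are the matrices (1.2) that satisfy $\operatorname{off}_b(X^TJX)=0$, and such matrices exist. In particular, $P_b$ is exact.*

*(ii) If $b=1$, then for Lebesgue almost every $A$ with $\lambda_k<\mu$, every stationary point with positive semidefinite Hessian is a global minimizer.*

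See Appendix A.3 for the proof. Part (ii) shows that the absence of spurious local minima, established for (1.1) in [17, Theorem 2.2], persists for almost all matrices.

## 4. Cost Analysis and Comparison.

The product $AX$ is common to all models (1.3), so we count only the cost of $\nabla P$. Each lower bound applies to any procedure that is correct in some neighborhood of a regular solution. By Lemma 2.2, every exact penalty has such solutions.

### 4.1. Arithmetic.

A *program* is a finite sequence of operations without branching. Affine combinations of inputs and earlier results, with arbitrary real constants, are free. A product of two such quantities costs one unit. So does a univariate function, such as a reciprocal or a square root, that is analytic at its argument.

Let $R(n,k)$ be the tensor rank of the product $(U,W)\mapsto U^TW$ on $\mathbb R^{n\times k}\times\mathbb R^{n\times k}$. This is the least number of products $\ell(U)\ell'(W)$ of linear forms whose span contains all entries of $U^TW$.

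**THEOREM 4.1.** *Let $n\ge16k$ and let $P$ be an exact penalty. Near a regular solution, every program for $\nabla P$ costs at least $R(n,k)/64$, and every program for $P$ costs at least $R(n,k)/192$.*

The proof occupies Appendix A.4. The rank of matrix multiplication is unchanged when its three dimensions are permuted [7]. Hence $\mu X(X^TX-I)$ can be computed at cost $2R(n,k)$, and the quadratic penalty is optimal within a factor of 128. A penalty with a nearly linear cost in $nk$ would give a nearly linear bound on $R(n,k)$.

### 4.2. Communication.

Suppose that $p\ge2$ processors partition the variables. Processor $a$ holds a block $X_a$ of at least $k$ rows and an arbitrary part $y_a$ of $y$.

A *protocol* is a fixed finite sequence of transmissions of real numbers, called words. Each word is a $C^1$ function of the sender's variables and of the words it has received. At the end, processor $a$ obtains $\nabla_{(X_a,y_a)}P$ as a function of the same kind. This is the smooth communication model of Abelson [1].

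**THEOREM 4.2.** *Let $P$ be an exact penalty, and consider a protocol for $\nabla P$ near a regular solution.*

*(i) On any network, every set of $p-1$ processors receives at least $(p-2)s+k$ words in total.*

*(ii) If the network is a tree, at least*

$$2\big[(p-2)s+k\big]=(p-2)k(k+1)+2k \tag{4.1}$$

*words are transmitted. On every tree, the penalty $P_1$, split across any one edge, attains (4.1). For the quadratic penalty the minimum is $2(p-1)s$.*

Appendix A.5 contains the proof. For two processors, the optimal traffic is $2k$ words, against $k(k+1)$ for (1.1). With three or more processors, part (i) shows that one of them must receive more than $k^2/4$ words. More precisely, if each processor receives at most $c$ words, then

$$c\ \ge\ \frac{k(k+1)}2-\frac{k(k-1)}{2(p-1)}.$$

Thus for large $p$ no sampling or sketching of $X^TX$ can shorten the global sum by a fixed fraction and remain exact.

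### 4.3. The Condition Number of the Hessian.

Let $\kappa$ be the ratio of the largest to the smallest positive eigenvalue of $\nabla^2f_A$ at a solution. Let $\kappa(X)$ be the ratio of the extreme singular values of $X$.

**THEOREM 4.3.** *Let $p=2$ and $m=0$.*

*(i) Let $P$ be an exact penalty. Suppose that a protocol for $\nabla P$ near a regular solution $X$ sends at most $c$ words in one of the two directions. Then*

$$\frac1\kappa\ \le\ \frac{\lambda_k-\lambda_1}{\lambda_n-\lambda_1}+\left(\frac{2\pi c\,\kappa(X)}{k^2}\right)^2. \tag{4.2}$$

*(ii) Let $\mu=1$ and $1\le b\le k$. There is a matrix $A_0$ with $\lambda_1=\lambda_k=0$ and $\lambda_{k+1}=\lambda_n=1$, near which the model with penalty $P_b$ has an analytic family of global minimizers satisfying $\kappa(X)\le2$ and $\kappa\le30(k/b)^2$.*

This is proved in Appendix A.6. Suppose that $\lambda_k-\lambda_1\le(\lambda_n-\lambda_1)/k^2$. Since $c\ge k$ by Theorem 4.2, inequality (4.2) gives

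$$c\sqrt\kappa\ \ge\ \frac{k^2}{7\,\kappa(X)}.$$

Part (ii), with $c=bk$, gives $c\sqrt\kappa\le6k^2$. The trade-off is therefore sharp up to a constant over the whole range $k\le c\le k^2$.

## 5. Conclusion.

Among analytic exact penalties, and for $n\ge16k$, the matrix multiplications introduced in [17] cannot be avoided. On a tree of processors with at least $k$ rows each, the traffic can be reduced by exactly $k(k-1)$ words per gradient. This changes the order of the traffic for two processors, but not for three. For clustered spectra the two-processor saving is paid for in conditioning, and we make no claim that the split penalty shortens the time to solution.

The bounds concern one gradient evaluation for a model of the form (1.3), rather than the total cost of an arbitrary eigensolver. They do not cover nonsmooth penalties, penalties that are exact only for one sparsity pattern, or objectives in which $A$ enters differently, such as orbital minimization.

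## Appendix A. Proofs of technical results.

### A.1. Proof of Lemma 2.2.

Choose a nonempty open set $\mathcal U$ of matrices that have solutions and simple eigenvalues. The projector $\Pi(A)=Q_kQ_k^T$ is analytic on $\mathcal U$. Consider the set of pairs $(A,z)$ in which $A\in\mathcal U$ and $z$ is a solution for $A$. It is described by

$$\nabla f_A(z)=0,\qquad \Pi(A)X=X,\qquad \det(X^TX)>0,$$

together with nonnegativity of the principal minors of $\nabla^2f_A(z)$. It is therefore semianalytic.

A semianalytic set is a countable union of analytic submanifolds [5, Section 2]. The projections of these submanifolds cover $\mathcal U$. By Sard's theorem, one of the projections is a submersion at some point. An analytic local right inverse of it gives a branch.

The rank of $DM$ is lower semicontinuous and takes finitely many values, so it is locally constant on an open dense set. Nonsingularity of all $k\times k$ submatrices is an open dense condition on $\operatorname{range}(Q_k)$. It can be achieved by an arbitrarily small orthogonal conjugation of $A$. ☐

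### A.2. Proof of Theorem 2.3.

Put $\varphi(A)=f_A(z(A))$ and $\Phi(A)=X(A)X(A)^T$. Stationarity gives

$$D\varphi[E]=\tfrac12\langle\Phi,E\rangle,\qquad D^2\varphi[E,E']=\tfrac12\langle D\Phi[E],E'\rangle. \tag{A.1}$$

Entries of $E$ and $\Phi$ will be taken in the eigenbasis of $A$, so that $E_{ij}=q_i^TEq_j$. We use the perturbation formulas

$$D\lambda_i[E]=E_{ii},\qquad Dq_i[E]=\sum_{j\ne i}\frac{E_{ji}}{\lambda_i-\lambda_j}\,q_j.$$

*Part (i).* Differentiating $\Phi=\Pi\Phi$ and using $q_n^T\Pi=0$ gives $q_n^TD\Phi[E]=q_n^TD\Pi[E]\,\Phi$. For $i\le k$ let $E^i=q_nq_i^T+q_iq_n^T$. Then $D\Pi[E^i]=E^i/(\lambda_i-\lambda_n)$, and (A.1) yields

$$D^2\varphi[E^i,E^j]=\frac{\Phi_{ij}}{\lambda_i-\lambda_n}\qquad(i,j\le k).$$

Both the left side and $\Phi_{ij}$ are symmetric in $i,j$. Since the eigenvalues are distinct, $\Phi_{ij}=0$ for $i\ne j$. Thus $XX^T=Q_k\Gamma Q_k^T$ with $\Gamma$ positive and diagonal, which gives the stated forms of $X$ and $M$.

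Now (A.1) reads $d\varphi=\frac12\sum_{i\le k}g_i\,d\lambda_i$. The differentials $d\lambda_i$ are independent, so $\lambda_1,\dots,\lambda_k$ extend to local analytic coordinates on $\mathbb S^n$. In a coordinate box, $\varphi$ depends on these $k$ coordinates only. The same then holds for $g_i=2\,\partial\varphi/\partial\lambda_i$.

*Part (ii).* Let $F=\nabla^2f_A(z)\succeq0$ and $\dot z=(\dot X,\dot y)=Dz[E]$. Differentiating the stationarity equation gives

$$F\dot z=-(EX,0),\qquad D^2\varphi[E,E]=\langle EX,\dot X\rangle=-\langle\dot z,F\dot z\rangle. \tag{A.2}$$

If the last quantity vanishes, then $F\dot z=0$. Hence $D^2\varphi[E,E]<0$ whenever $EX\ne0$.

Set $g_j=0$ for $j>k$, and define

$$C=-\Big(\frac{\partial g_i}{\partial\lambda_j}\Big)_{i,j\le k},\qquad \gamma_{ij}=\frac{g_i-g_j}{\lambda_j-\lambda_i},\qquad e=(E_{11},\dots,E_{kk})^T.$$

Differentiating $\Phi=\sum_{i\le k}g_iq_iq_i^T$ gives the familiar Hessian of a spectral function [14]:

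$$-D^2\varphi[E,E]=\tfrac12e^TCe+\sum_{i\le k,\ j>i}\gamma_{ij}E_{ij}^2. \tag{A.3}$$

By the strict inequality above, the symmetric matrix $C$ is positive definite, and every $\gamma_{ij}$ in (A.3) is positive.

Fix $\zeta=(U,\eta)$. Expanding $\langle\zeta-\dot z,F(\zeta-\dot z)\rangle\ge0$ with (A.2), we obtain

$$\langle\zeta,F\zeta\rangle\ge D^2\varphi[E,E]-2\langle EX,U\rangle\qquad\text{for all }E\in\mathbb S^n.$$

Let $Z=Q_n^TUV$, $\sigma_i=\sqrt{g_i}$ and $d_i=2\sigma_iZ_{ii}$. Then $\langle EX,U\rangle=\sum_{j\le n,\,i\le k}E_{ji}\sigma_iZ_{ji}$. Maximizing over $E$ with (A.3) gives

$$\langle\zeta,F\zeta\rangle\ge\tfrac12d^TC^{-1}d+\sum_{i<j\le k}\frac{(\sigma_iZ_{ji}+\sigma_jZ_{ij})^2}{\gamma_{ij}}+\sum_{i\le k<j}(\lambda_j-\lambda_i)Z_{ji}^2. \tag{A.4}$$

On the other hand, (2.2) gives

$$\langle\zeta,(F-H)\zeta\rangle=\langle U,AU-UM\rangle=\sum_{j\le n,\ i\le k}(\lambda_j-\lambda_i)Z_{ji}^2. \tag{A.5}$$

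Subtract (A.5) from (A.4). The terms with $j>k$ cancel. For $i<j\le k$, use $\lambda_j-\lambda_i=(g_i-g_j)/\gamma_{ij}$ and the identity

$$(\sigma_iZ_{ji}+\sigma_jZ_{ij})^2-(g_i-g_j)(Z_{ji}^2-Z_{ij}^2)=(\sigma_iZ_{ij}+\sigma_jZ_{ji})^2.$$

The result is

$$\langle\zeta,H\zeta\rangle\ge\tfrac12d^TC^{-1}d+\sum_{i<j\le k}\frac{(\sigma_iZ_{ij}+\sigma_jZ_{ji})^2}{\gamma_{ij}}.$$

The entries of $V^T(X^TU+U^TX)V$ are $\sigma_iZ_{ij}+\sigma_jZ_{ji}$. The right side is therefore a positive definite quadratic form in $X^TU+U^TX$, which proves (ii).

*Part (iii).* Let $\mathcal E=\ker DM(A)$, a subspace of codimension at most $s$ in $\mathbb S^n$. For $E\in\mathcal E$, differentiating (2.1) gives $EX+A\dot X=\dot XM$. Thus $\dot X=0$ implies $EX=0$. The map $E\mapsto EX$ on $\mathbb S^n$ has rank $nk-k(k-1)/2$, so

$$\dim DX[\mathcal E]\ge nk-k(k-1)/2-s=nk-k^2.$$

Choose a subspace $\mathcal E_0\subset\mathcal E$ of dimension $nk-k^2$ on which $DX$ is injective. Put $\mathcal T=DX[\mathcal E_0]$. For $U=DX[E]$ with $E\in\mathcal E_0$, put $\widehat U=Dz[E]$.

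By the constant rank theorem, there is a smooth curve $A(t)$ with $A(0)=A$ and $A'(0)=E$ along which $M$ is constant. Write $z(t)=z(A(t))$. The matrix $M$ determines $\Lambda_k$, hence $\Gamma$, and it determines $V$ up to column signs. So $X(t)^TX(t)=V\Gamma V^T$ is constant. Stationarity and (2.1) also give $\nabla\widetilde P(z(t))=0$. Differentiating these two identities at $t=0$, we find

$$H\widehat U=0,\qquad Hz''+D^3P[\widehat U,\widehat U,\cdot\,]=0,\qquad X^TX''+X''^TX=-2U^TU.$$

By (ii), $(XS,0)$ is orthogonal to $\ker H$ for every $S\in\mathbb S^k$. Hence $\zeta_S=H^\dagger(XS,0)$ satisfies $H\zeta_S=(XS,0)$, and

$$D^3P[\widehat U,\widehat U,\zeta_S]=-\langle z'',H\zeta_S\rangle=-\langle X^TX'',S\rangle=\langle U^TU,S\rangle.\qquad\square$$

### A.3. Proof of Theorem 3.1.

Write $K=X^TJX$. We have $f_A\ge f_\mu$, with equality exactly when $\operatorname{off}_b(K)=0$. The spectral theorem provides a matrix $V$ in (1.2) for which $K$ is diagonal. This proves (i).

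For (ii), we first describe the matrices that are covered. Assume that $A$ has simple eigenvalues. For an index set $\mathcal I\subset\{i:\lambda_i<\mu\}$ of size $r\le k$, let $Y_{\mathcal I}$ have the columns $(1-\lambda_i/\mu)^{1/2}q_i$, $i\in\mathcal I$. We require that

$$Y_{\mathcal I}^TJY_{\mathcal I}\ \text{ has distinct nonzero eigenvalues for every such }\mathcal I\ne\emptyset. \tag{A.6}$$

For fixed eigenvalues and fixed $\mathcal I$, this is the nonvanishing of a polynomial on the connected analytic manifold of orthonormal $r$-frames in $\mathbb R^n$. The polynomial is not identically zero. Indeed, for the frame $\cos\theta_j\,e_j+\sin\theta_j\,e_{n_1+j}$, $j\le r$, the matrix is diagonal, and its entries are fixed positive multiples of $\cos2\theta_j$. So (A.6) holds for almost every eigenvector matrix. By Fubini's theorem in eigenvalue–eigenvector coordinates, it holds for almost every $A$.

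Let $X$ be stationary for $f_A$, with positive semidefinite Hessian. We show that $K$ is diagonal, by the rotation used in Jacobi's method. Rotating columns $i,j$ of $X$ through an angle $t$ leaves $f_\mu$ unchanged. Up to an additive constant, $f_A$ becomes

$$\frac\mu2\Big(K_{ij}\cos2t+\tfrac12(K_{jj}-K_{ii})\sin2t\Big)^2.$$

If $K_{ij}\ne0$, stationarity forces $K_{ii}=K_{jj}$. The second derivative at $t=0$ is then negative, a contradiction. Hence $K$ is diagonal, the added term in (3.1) has zero gradient, and $X$ is stationary for $f_\mu$.

Substituting a thin singular value decomposition into $AX=\mu X(I-X^TX)$ gives $X=Y_{\mathcal I}W^T$, where $W$ has $r=|\mathcal I|$ orthonormal columns. If $\mathcal I=\{1,\dots,k\}$, then $X$ is a global minimizer by (i).

Otherwise take $i\le k$ outside $\mathcal I$ and, as in [17], consider $U=q_iw^T$ with $\|w\|=1$. Since $X^TU=0$,

$$\langle U,\nabla^2f_\mu(X)U\rangle=\lambda_i+\mu(\|Xw\|^2-1).$$

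If $r<k$, choose $w\in\ker X$ to obtain $\lambda_i-\mu<0$. If $r=k$, choose the column of $W$ belonging to some $j\in\mathcal I$ with $j>k$, to obtain $\lambda_i-\lambda_j<0$.

For skew-symmetric $\Omega$, all points $Xe^{t\Omega}$ are stationary for $f_\mu$. So $X\Omega\in\ker\nabla^2f_\mu(X)$, and $f_\mu$ has the same negative curvature in the direction $U+X\Omega$. The added term has curvature

$$\frac\mu2\|\operatorname{off}_1(N+K\Omega-\Omega K)\|^2,\qquad N=U^TJX+X^TJU. \tag{A.7}$$

By (A.6), $\ker K=\ker X$, and two diagonal entries $K_{jj},K_{ll}$ can coincide only if both vanish. In that case columns $j$ and $l$ of $X$ vanish, so $N_{jl}=0$. For all other pairs, set $\Omega_{jl}=-N_{jl}/(K_{jj}-K_{ll})$. Then (A.7) is zero, and $f_A$ has a direction of negative curvature. This contradiction proves (ii). ☐

### A.4. Proof of Theorem 4.1.

Formula (2.3) gives the Gram map only on $\mathcal T$, and the following lemma removes this restriction. Its proof is the standard degeneration to a Borel-fixed subspace, familiar from generic initial ideals [11, Section 15.9].

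**LEMMA A.1.** *If a subspace $\mathcal L\subset\mathbb R^{n\times k}$ has codimension at most $nk/4$, there are invertible matrices $B_j,C_j$ such that $\sum_{j=1}^4B_j\mathcal LC_j=\mathbb R^{n\times k}$.*

*Proof.* In the Grassmannian, the subspaces with the stated property form an open set that is invariant under $GL_n\times GL_k$. It suffices to find one of them in the closure $\mathcal O$ of the orbit of $\mathcal L$.

Multiply row $i$ by $t^{ki}$ and column $j$ by $t^j$, and let $t\to\infty$. The exponents $ki+j$ are distinct, so an echelon basis of $\mathcal L$ shows that the limit is spanned by matrix units. Among all such coordinate subspaces in $\mathcal O$, choose one whose support $\mathcal F$ minimizes $\sum_{(i,j)\in\mathcal F}(i+j)$.

Add $t$ times row $i$ to row $i-1$, and let $t\to\infty$. The limit is again a coordinate subspace in $\mathcal O$. Its support is obtained by moving each $(i,j)\in\mathcal F$ with $(i-1,j)\notin\mathcal F$ to $(i-1,j)$. By minimality, nothing moves. The same holds for columns, so $\mathcal F$ is closed under decreasing either index.

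If $(\lceil n/2\rceil,\lceil k/2\rceil)$ were outside $\mathcal F$, then at least $(\lfloor n/2\rfloor+1)(\lfloor k/2\rfloor+1)>nk/4$ positions would be outside $\mathcal F$. Therefore $\mathcal F$ contains a $\lceil n/2\rceil\times\lceil k/2\rceil$ rectangle. Four copies of this rectangle under row and column permutations cover all positions. ☐

Suppose that a program of cost $L$ computes $\nabla P$ near a regular solution $z$. Following Strassen [16], expand each intermediate quantity at $z$ into homogeneous parts $a_0+a_1+a_2+\cdots$. The quadratic parts of $ab$ and $\psi(a)$ are

$$a_0b_2+b_0a_2+a_1b_1\qquad\text{and}\qquad\psi'(a_0)a_2+\tfrac12\psi''(a_0)a_1^2.$$

By induction, all quadratic parts lie in the span of $L$ products of linear forms. The quadratic part of $\nabla P$ is $\frac12D^3P[\zeta,\zeta,\cdot\,]$. By (2.3), the entries of $U^TU$, as functions on $\mathcal T$, lie in the span of $L$ such products. Polarization shows that

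$$\beta(U,W)=U^TW+W^TU$$

has rank at most $2L$ on $\mathcal T\times\mathcal T$.

Let $\Delta=\operatorname{diag}(1,\dots,k)$ and $\mathcal T'=\{W\in\mathcal T:W\Delta\in\mathcal T\}$. With $N=U^TW$,

$$\beta(U,W)_{ij}=N_{ij}+N_{ji},\qquad\beta(U,W\Delta)_{ij}=jN_{ij}+iN_{ji}.$$

These equations determine $N$ linearly. So $U^TW$ has rank at most $4L$ on $\mathcal T\times\mathcal T'$.

The codimension of $\mathcal T'$ is at most $2k^2\le nk/4$. By Lemma A.1, every $W\in\mathbb R^{n\times k}$ can be written as $\sum_{j=1}^4B_jW_jC_j$, with $W_j\in\mathcal T'$ depending linearly on $W$. Then

$$U^TW=\sum_{j=1}^4(B_j^TU)^TW_jC_j.$$

Hence $U^TW$ has rank at most $16L$ on $\mathcal T''\times\mathbb R^{n\times k}$, where $\mathcal T''=\{U:B_j^TU\in\mathcal T\text{ for all }j\}$.

The codimension of $\mathcal T''$ is at most $4k^2\le nk/4$. Apply the lemma again to write every $U$ linearly as $\sum_{j=1}^4\bar B_jU_j\bar C_j$ with $U_j\in\mathcal T''$. The identity

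$$U^TW=\sum_{j=1}^4\bar C_j^TU_j^T(\bar B_j^TW)$$

gives $R(n,k)\le64L$.

Finally, reverse differentiation [4] turns a program for $P$ into one for $\nabla P$ of at most three times the cost. Each product adds two products, and each univariate function adds one derivative evaluation and one product. This proves the second bound. ☐

### A.5. Proof of Theorem 4.2.

For a group $\mathcal G$ of processors, let $r(\mathcal G)$ be the rank of the block of $\nabla^2P(z)$ that couples the variables of $\mathcal G$ to all others. The output of $\mathcal G$ is a $C^1$ function of its own variables and of the words entering it. By the chain rule, at least $r(\mathcal G)$ words enter $\mathcal G$. This step is Abelson's argument [1]. The term added in (2.2) is a sum over rows, so $r(\mathcal G)$ is also the rank of the same block of $H$.

Factor $H=B^TB$. Let $\mathcal V_a$ be the image under $B$ of the directions held by processor $a$, and put $\mathcal V_{\mathcal G}=\sum_{a\in\mathcal G}\mathcal V_a$. Then $r(\mathcal G)$ is the rank of the inner product as a pairing between $\mathcal V_{\mathcal G}$ and $\mathcal V_{\mathcal G^c}$. This pairing is positive definite on their intersection, so

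$$\dim(\mathcal V_{\mathcal G}\cap\mathcal V_{\mathcal G^c})\le r(\mathcal G). \tag{A.8}$$

To remove the auxiliary variables, let $\mathcal Y=\{B(0,\eta)\}$, and denote images modulo $\mathcal Y$ by a bar. We need three facts.

First, $\dim\sum_a\overline{\mathcal V}_a\le k^2$. The map $U\mapsto B(U,0)+\mathcal Y$ is onto this space, and it vanishes on $\mathcal T$ by Theorem 2.3(iii).

Second, $\dim\overline{\mathcal V}_a\ge s$. By Theorem 2.3(ii), the assignment $B(U,\eta)+\mathcal Y\mapsto X^TU+U^TX$ is well defined. It maps $\overline{\mathcal V}_a$ onto $\mathbb S^k$, because $X_a$ has rank $k$ at a regular solution.

Third, (A.8) also holds for the barred spaces. Suppose that $v\in\mathcal V_{\mathcal G}$ and $v'\in\mathcal V_{\mathcal G^c}$ differ by an element of $\mathcal Y$. Split the auxiliary variables between the two groups to write $v-v'=w+w'$, with $w\in\mathcal Y\cap\mathcal V_{\mathcal G}$ and $w'\in\mathcal Y\cap\mathcal V_{\mathcal G^c}$. Then $v-w=v'+w'$ lies in the unbarred intersection and has the same image as $v$.

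For $a=2,\dots,p$, let $\mathcal G_a$ be any group that contains $a$ but none of $1,\dots,a-1$. By the third fact, $\overline{\mathcal V}_a$ meets $\overline{\mathcal V}_1+\dots+\overline{\mathcal V}_{a-1}$ in dimension at most $r(\mathcal G_a)$. Adding the spaces one at a time and using the first two facts gives

$$\sum_{a=2}^pr(\mathcal G_a)\ \ge\ ps-k^2=(p-2)s+k. \tag{A.9}$$

The choice $\mathcal G_a=\{a\}$ proves (i), since the numbering is arbitrary.

On a tree, choose a root and number parents before children. Let $\mathcal G_a$ consist of $a$ and its descendants. The edge from $a$ to its parent carries at least $r(\mathcal G_a)=r(\mathcal G_a^c)$ words in each direction, so (A.9) gives the lower bound (4.1). For the quadratic penalty, $HU=\mu X(X^TU+U^TX)$ has rank $s$. Then $k^2$ may be replaced by $s$ in (A.9), and the bound becomes $2(p-1)s$. A reduction followed by a broadcast attains it.

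To attain (4.1), delete one edge and let its two components define the blocks of $P_1$. Each component sums its Gram matrix at its endpoint of that edge. The two endpoints exchange their diagonals. Each then broadcasts the symmetric matrix in brackets in (3.2) to its own component. The deleted edge carries $2k$ words, and each of the other $p-2$ edges carries $2s$. ☐

### A.6. Proof of Theorem 4.3.

*Part (i).* The bound is trivial if $c>k^2/2$, so assume $c\le k^2/2$. Let $F=\nabla^2f_A(X)$ and $\nu=\dim\ker F$. We will construct a subspace of dimension greater than $\nu$ on which $F$ is small.

We begin by showing that

$$\operatorname{rank}H\le k^2-\nu. \tag{A.10}$$

By (A.2), $F$ maps $\mathcal S=\operatorname{range}(DX)+\ker F$ onto $\{EX:E\in\mathbb S^n\}$. Thus $\dim\mathcal S=nk-k(k-1)/2+\nu$. Differentiating $\nabla P(X)=-XM$ along the branch gives $H\,DX[E]=-X\,DM[E]$, where $DM[E]$ is symmetric.

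A direction $U\in\ker F$ is orthogonal to every $EX$, so $U=X\Omega$ with $\Omega$ skew-symmetric. For this direction, $HU=UM-AU=X(\Omega M-M\Omega)$, and the last factor is symmetric. Therefore $H$ maps $\mathcal S$ into $X\mathbb S^k$. It follows that $\dim\ker H\ge\dim\mathcal S-s$, which is (A.10).

Let $H_1,H_2$ be the diagonal blocks of $H$ belonging to the two processors, and let

$$\mathcal K=\{U:X_a^TU_a+U_a^TX_a=0\text{ for }a=1,2\}.$$

This space has codimension $2s$. By Theorem 2.3(ii), $\ker H_1\oplus\ker H_2$ is contained in $\mathcal K\cap\ker H$. By (A.8), $\operatorname{rank}H_1+\operatorname{rank}H_2\le\operatorname{rank}H+c$. Hence the codimension of $\mathcal K\cap\ker H$ in $\mathcal K$ is at most

$$k^2-\nu+c-2s=c-k-\nu. \tag{A.11}$$

The CS decomposition [13] of $Q_k$ gives

$$X=\begin{bmatrix}W_1\cos\Theta\\W_2\sin\Theta\end{bmatrix}T.$$

Here $W_a^TW_a=I_k$, the matrix $\Theta=\operatorname{diag}(\theta_i)$ has entries in $[0,\pi/2]$, and $T$ has the same singular values as $X$. Divide $[0,\pi/2]$ into $h=\lfloor k^2/(2c)\rfloor$ equal intervals. Since $h\ge k^2/(4c)$, their length $\delta$ is at most $2\pi c/k^2$.

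Let $\mathcal W$ consist of the directions

$$U=\begin{bmatrix}W_1\Omega\cos\Theta\\W_2\Omega\sin\Theta\end{bmatrix}T,$$

where $\Omega$ is skew-symmetric and $\Omega_{ij}=0$ unless $\theta_i,\theta_j$ lie in the same interval. Then $\mathcal W\subset\mathcal K$ and $\|U\|\ge\sigma_{\min}(X)\|\Omega\|$. Counting the pairs within intervals gives

$$\dim\mathcal W\ge\frac{k^2}{2h}-\frac k2>c-k.$$

By (A.11), $\dim(\mathcal W\cap\ker H)>\nu$.

For $U\in\mathcal W$, the component orthogonal to $\operatorname{range}(X)$ is

$$U_\perp=\begin{bmatrix}-W_1\sin\Theta\\W_2\cos\Theta\end{bmatrix}\big(\Omega_{ij}\sin(\theta_j-\theta_i)\big)_{i,j}\,T.$$

Thus $\|U_\perp\|\le\delta\,\kappa(X)\|U\|$. If also $HU=0$, then (A.5) gives

$$\langle U,FU\rangle\le\big[(\lambda_k-\lambda_1)+(\lambda_n-\lambda_1)\delta^2\kappa(X)^2\big]\|U\|^2.$$

By the Courant–Fischer theorem, the bracket bounds the smallest positive eigenvalue of $F$. The largest eigenvalue is at least $\lambda_n-\lambda_1$, by (A.5) and $H\succeq0$. This proves (4.2).

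*Part (ii).* Let $X_0$ have the orthonormal columns $\cos\theta_i\,e_i+\sin\theta_i\,e_{n_1+i}$, where $\cos2\theta_i=i/k$. Put $A_0=I-X_0X_0^T$. Then $K=X_0^TJX_0=\operatorname{diag}(i/k)$, and $X_0$ is a global minimizer by Theorem 3.1.

Decompose a direction orthogonally as $U=U'+X_0\Omega$, with $\Omega$ skew-symmetric and $X_0^TU'$ symmetric. Define

$$\alpha=\|U'\|,\qquad\tau=\|\operatorname{off}_b(U^TJX_0+X_0^TJU)\|.$$

The Hessian at $X_0$ satisfies

$$\langle U,FU\rangle=\|U_\perp\|^2+2\|X_0^TU'\|^2+\tfrac12\tau^2,$$

which lies between $\alpha^2+\tau^2/2$ and $4\|U\|^2$. Its kernel is $\{X_0\Omega:\operatorname{off}_b(\Omega)=0\}$.

If $U$ is orthogonal to this kernel, then $\Omega=\operatorname{off}_b(\Omega)$, and

$$\frac bk\|\Omega\|\le\|K\Omega-\Omega K\|\le\tau+2\alpha\le\sqrt6\,\big(\alpha^2+\tau^2/2\big)^{1/2}.$$

Consequently $\|U\|^2=\alpha^2+\|\Omega\|^2\le7(k/b)^2\langle U,FU\rangle$. So $\kappa\le28(k/b)^2$ at $A_0$.

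Near $A_0$, the projector $\Pi(A)$ is analytic, and its range has an analytic orthonormal basis $Y(A)$ with $Y(A_0)=X_0$. The matrix $\widetilde X=Y(I-Y^TAY)^{1/2}$ minimizes (1.1). The matrix $\widetilde X^TJ\widetilde X$ is close to $K$ and so has simple eigenvalues. It is therefore diagonalized by an analytic orthogonal matrix $O(A)$ with $O(A_0)=I$.

Then $X(A)=\widetilde XO$ is an analytic family of global minimizers for $P_b$. The Hessian kernel at $X(A)$ contains every $X(A)\Omega$ with $\Omega$ skew-symmetric and $\operatorname{off}_b(\Omega)=0$, so its dimension does not drop. The remaining eigenvalues and $\kappa(X)$ vary continuously, which gives the stated bounds near $A_0$. ☐

## REFERENCES

[1] H. Abelson, *Lower bounds on information transfer in distributed computations*, J. ACM, 27 (1980), pp. 384–392.

[2] H. Al Daas et al., *Communication lower bounds and optimal algorithms for symmetric matrix computations*, arXiv:2409.11304, 2024.

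[3] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, *Minimizing communication in linear algebra*, arXiv:0905.2485, 2009.

[4] W. Baur and V. Strassen, *The complexity of partial derivatives*, Theoret. Comput. Sci., 22 (1983), pp. 317–330.

[5] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS, 67 (1988), pp. 5–42.

[6] C. Boutsidis, D. P. Woodruff, and P. Zhong, *Optimal principal component analysis in distributed and streaming models*, arXiv:1504.06729, 2015.

[7] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, Berlin, 1997.

[8] P. Bürgisser, M. Karpinski, and T. Lickteig, *Some computational problems of linear algebra as hard as matrix multiplication*, Comput. Complexity, 1 (1991), pp. 131–155.

[9] H. Chen, Y. Li, B. Lu, and J. Lu, *Landscape analysis of excited states calculation over quantum computers*, arXiv:2512.16539, 2025.

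[10] J. Demmel, H. Luo, R. Schneider, and Y. Wang, *Minimizing the arithmetic and communication complexity of Jacobi's method for eigenvalues and singular values: Part one – serial algorithms*, arXiv:2506.03466, 2025.

[11] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, New York, 1995.

[12] W. Gao, Y. Li, and H. Shen, *Weighted trace-penalty minimization for full configuration interaction*, arXiv:2301.07270, 2023.

[13] G. H. Golub and C. F. Van Loan, *Matrix Computations*, Johns Hopkins University Press, Baltimore, fourth ed., 2013.

[14] A. S. Lewis and H. S. Sendov, *Twice differentiable spectral functions*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 368–386.

[15] Z. Peng and B. Gao, *Preconditioning for quadratic matrix optimization via constraint reshaping*, arXiv:2611.26078, 2026.

[16] V. Strassen, *Vermeidung von Divisionen*, J. Reine Angew. Math., 264 (1973), pp. 184–202.

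[17] Z. Wen, C. Yang, X. Liu, and Y. Zhang, *Trace-penalty minimization for large-scale eigenspace computation*, J. Sci. Comput., 66 (2016), pp. 1175–1203.
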